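# The price of gene-wise exchangeability in time-course gene set permutation tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation p-values in time-course gene set analysis are obtained by shuffling each individual's visits. For their variance component score test, Agniel and Hejblum justify the shuffle by the exchangeability of each gene's measurements, whereas exactness calls for the genes to be exchangeable jointly. We determine what the gene-wise hypothesis guarantees. With at most $m$ visits and a level $\alpha\le0.05$, the supremum of the limiting type I error over all gene sets and all finite-variance distributions is exactly $P\{N(0,1)>z_\alpha/(m-1)\}$, whatever the number of orthonormal time functions. With four visits, a nominal 5% test can therefore reject a true null 29% of the time, and a nominal 0.01% test 11% of the time. At a fixed sample size the supremum is one. We also find the exact ceiling on the power of any test that is valid under the gene-wise hypothesis. Adding genes cannot lift it, and for increasing Gaussian trends it is attained by counting monotone trajectories.

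## 1 Introduction

A self-contained gene set test asks whether any gene in a set is associated with the condition under study (Goeman and Bühlmann, 2007). For longitudinal RNA-seq data, Agniel and Hejblum (2017) proposed tcgsaseq, a variance component score test that sums squared gene-level scores. It has an asymptotic version and a permutation version. The latter is recommended for small samples and is used in both of their applications.

Their argument for the permutation version is that, under the null, each gene's measurements on an individual are exchangeable over time. This is a natural way to say that no gene changes. However, one shuffle is applied to all genes at once, and gene-wise exchangeability says nothing about lagged dependence between genes. One transcript may predict another at the next visit while each, viewed alone, is white noise. It is then natural to ask how large the type I error can be.

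It is known that equal marginal distributions need not validate a permutation test (Huang et al., 2006), and that studentization often restores asymptotic validity (Chung and Romano, 2016). Closest to our setting, Friedrich et al. (2017) observe that a permuted ANOVA-type statistic for repeated measures has a chi-square mixture limit with the wrong weights. These works identify the mismatch or avoid it. To our knowledge, its worst-case effect on a sum of squares over arbitrarily many dependent variables has not been determined. The classical analogue of such a result is the worst-case correction of Greenhouse and Geisser (1959) for a single repeated outcome.

In this article we obtain three results. First, we compute the worst-case limiting size exactly, which also gives the best data-independent correction of the level. Second, we show that nothing is guaranteed at a fixed sample size. Third, we compute the greatest power that any valid test can extract from a large gene set.

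Section 2 states the results on size, and Section 3 derives the main formula. Section 4 treats valid tests and their power. Section 5 gives numerical values and Section 6 discusses the scope of the results. The remaining proofs are in the Supplementary Material.

## 2 The permutation test under the gene-wise null

### 2.1 Problem setup

For individual $i=1,\dots,n$, let $Y_i$ be the $p\times n_i$ matrix of normalized expression, whose row $y_{ij}$ is the trajectory of gene $j$. Let $\Phi_i$ be the $n_i\times K$ matrix of time functions evaluated at the visits. The pairs $(Y_i,\Phi_i)$ are independent and identically distributed, with $K<n_i\le m$. We take the basis to be centred and orthonormal:
$$\Phi_i^{\mathsf T}\mathbf 1=0,\qquad \Phi_i^{\mathsf T}\Phi_i=I_K .$$
Centring removes intercepts and baseline covariates. Known precision weights that are constant over an individual's visits can be absorbed into $Y_i$. With the identity working covariance for the random slopes, as used by Agniel and Hejblum, the statistic and its permuted version are
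$$Q=\Big\|n^{-1/2}\sum_i Y_i\Phi_i\Big\|_F^2,\qquad Q^*=\Big\|n^{-1/2}\sum_i Y_i\Pi_i\Phi_i\Big\|_F^2 ,$$
where the $\Pi_i$ are independent uniform permutation matrices. The p-value is $\hat p=P(Q^*\ge Q\mid\text{data})$.

We distinguish two null hypotheses, both conditional on $\Phi_i$:

- $H_G$ (gene-wise): each row $y_{ij}$ has exchangeable entries.
- $H_J$ (joint): the columns of $Y_i$ are exchangeable.

The test is exact under $H_J$, and we study it under $H_G$. Throughout, $r=m-1$, $\Psi$ is the standard normal upper tail, $z_\alpha=\Psi^{-1}(\alpha)$, and $g,g_1,g_2,\dots$ are independent standard normal variables.

### 2.2 The worst-case size

**Theorem 1.** *Let $1\le K\le m-1$ and $0<\alpha\le0.05$. Then*
$$\sup\ \lim_{n\to\infty}P(\hat p\le\alpha)=\Psi\!\left(\frac{z_\alpha}{m-1}\right),\tag{1}$$
*where the supremum is over all $p$ and all laws in $H_G$ with $E\|Y_i\|_F^2<\infty$. The supremum is unchanged if we fix any one design with $m$ visits and require the data to be Gaussian with every $y_{ij}\sim N(0,I_m)$.*

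The right side does not involve $K$, so even a basis that tests every time contrast gives no protection. Rejecting when $\hat p\le\Psi\{(m-1)z_\alpha\}$ has worst-case limiting size exactly $\alpha$, and no larger fixed threshold controls it.

#### 2.2.1 Homogeneous gene sets

The homogeneous version of tcgsaseq replaces $Y_i$ by the sum of its rows. Here two genes already produce the worst case.

**Proposition 2.** *For the homogeneous test with $K=1$, any $p\ge2$ and any $\alpha\in(0,1)$, the largest limiting size over finite-variance laws in $H_G$ is $2\Psi(z_{\alpha/2}/\sqrt{m-1})$.*

#### 2.2.2 Small samples

In Theorem 1 the gene set is fixed while $n$ grows. In the opposite order of limits the guarantee disappears, even with two visits.

**Theorem 3.** *Fix $n$ and a design with $m\ge2$ visits. The supremum of $P(\hat p\le m^{1-n})$ over all $p$ and all finite-variance laws in $H_G$ is one.*

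## 3 Properties of the permutation test

In this section we prove Theorem 1 and Proposition 2. For a nonzero vector $a\ge0$, put $W_a=\sum_l a_l(g_l^2-1)$ and define $u_a$ by
$$P\{W_a>u_a(z)\}=\Psi(z).$$
The function $u_a$ is continuous and strictly increasing, and $W_a$ has the law of $u_a(g)$.

### 3.1 Limiting distributions

Drop the index $i$ from $Y_i$ and $\Phi_i$. Write $\phi_k$ for the columns of $\Phi$ and $H=I-\mathbf 1\mathbf 1^{\mathsf T}/n_i$. Under $H_G$ each row of $Y$ has constant conditional mean, so $E(Y\Phi)=0$. The covariance $C$ of the stacked columns of $Y\Phi$ has $p\times p$ blocks
$$C_{kl}=E(Y\phi_k\phi_l^{\mathsf T}Y^{\mathsf T}).$$
Averaging over a uniform permutation gives $E(\Pi\phi_k\phi_l^{\mathsf T}\Pi^{\mathsf T}\mid\Phi)=\delta_{kl}H/(n_i-1)$. The permuted scores thus have covariance
$$C^*=I_K\otimes\Gamma,\qquad \Gamma=E\{YHY^{\mathsf T}/(n_i-1)\}.$$
Two relations connect these matrices:
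$$\operatorname{tr}C=\operatorname{tr}C^*,\qquad D:=\sum_kC_{kk}\preceq r\,\Gamma.\tag{2}$$
The first holds because permuting a single row does not change its law. The second follows from $\Phi\Phi^{\mathsf T}\preceq H$ and $n_i-1\le r$. If $\operatorname{tr}C=0$, then $Q=Q^*=0$ and $\hat p=1$, so we exclude this case. Let $a$ and $a^*$ be the eigenvalues of $C$ and $C^*$.

We now use the argument of Hoeffding (1952). For independent $\Pi,\Pi'$, the matrices $Y\Pi\Phi$ and $Y\Pi'\Phi$ are centred and uncorrelated. By the central limit theorem, two independently permuted statistics converge jointly to independent copies of $\operatorname{tr}C^*+W_{a^*}$. Hence the conditional distribution function of $Q^*$ converges in probability to that of this limit. The convergence is uniform because the limit is continuous.

Also $Q$ converges in law to $\operatorname{tr}C+W_a$. The traces cancel by (2), leaving
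$$\lim_{n\to\infty}P(\hat p\le\alpha)=P\{W_a\ge u_{a^*}(z_\alpha)\}.\tag{3}$$

### 3.2 The upper bound

We need three lemmas. Write $a\prec_w b$ if, after padding with zeros, the sum of the $s$ largest entries of $a$ is at most that of $b$ for every $s$.

**Lemma 4.** *The function $u_a$ is convex and $u_a(0)\le0$. The density of $W_a$ is nonincreasing to the right of its median.*

*Proof.* Ehrhard (1983) proved that, for standard Gaussian measure $\gamma$ and convex sets $A,B$, the quantity $\Psi^{-1}\{1-\gamma(\lambda A+(1-\lambda)B)\}$ is at least the corresponding convex combination of its values at $A$ and $B$. Applied to the ellipsoids $\{W_a\le t\}$, this shows that $h=u_a^{-1}$ is concave. So $u_a$ is convex, and Jensen's inequality gives $u_a(0)\le Eu_a(g)=0$. The density is $(2\pi)^{-1/2}e^{-h^2/2}h'$, and both nonconstant factors are nonnegative and nonincreasing where $h\ge0$. ∎

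**Lemma 5.** *If $a\prec_w b$ and $\alpha\le0.05$, then $u_a(z_\alpha)\le u_b(z_\alpha)$.*

**Lemma 6.** *Let $C$ be a positive semidefinite matrix with $K\times K$ blocks and eigenvalues $a$, and let $D=\sum_kC_{kk}$. The vector made of $K^2$ copies of $a/K$ is majorized by the eigenvalues of $I_K\otimes D$.*

These two lemmas are proved in Sections S.1 and S.2. By (2) we have $C^*\succeq r^{-1}I_K\otimes D$. Lemma 6 then shows that $a^*$ weakly majorizes the vector made of $K^2$ copies of $a/(Kr)$. By Lemma 5, $u_{a^*}(z_\alpha)$ is at least the upper $\alpha$ quantile of
$$T=\frac1{Kr}\sum_{s=1}^{K^2}u_a(g_s).$$
The weights in this sum total $K/r\le1$. Put the remaining weight at the point $0$, where $u_a(0)\le0$. Convexity gives
$$T\ \ge\ u_a\Big(\frac1{Kr}\sum_{s=1}^{K^2}g_s\Big).$$
The argument on the right is $N(0,r^{-2})$, so $K$ has cancelled. Therefore
$$u_{a^*}(z_\alpha)\ge u_a(z_\alpha/r),$$
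and (3) is at most $P\{u_a(g)\ge u_a(z_\alpha/r)\}=\Psi(z_\alpha/r)$.

### 3.3 Attaining the bound

Fix a design with $m$ visits. Complete its columns to an orthonormal basis $\phi_1,\dots,\phi_m$, with $\phi_m$ proportional to $\mathbf 1$. Take $B$ independent modules. Each has a latent variable $\zeta\sim N(0,1)$ and $K$ groups of $b$ genes. A gene in group $k$ has trajectory
$$y^{\mathsf T}=\zeta\phi_k+\sum_{l\ne k}e_l\phi_l ,$$
with its own independent standard normal $e_l$. Every trajectory is $N(0,I_m)$, so $H_G$ holds.

Within a module, $C$ has one eigenvalue $Kb$, and its other eigenvalues are $0$ or $1$. The matrix $\Gamma$ has unit diagonal, entries $1/r$ within groups and zeros between groups. So $C^*$ has $K^2$ eigenvalues equal to $1+(b-1)/r$, and the others equal $1-1/r$.

As $b\to\infty$, the bounded eigenvalues contribute variance $O(1/b)$ to $W_a/b$ and $W_{a^*}/b$. Thus, in law,
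$$W_a/b\to K(\chi^2_B-B),\qquad W_{a^*}/b\to(\chi^2_{BK^2}-BK^2)/r.\tag{4}$$
These limits have variances $2BK^2$ and $2BK^2/r^2$, and both are asymptotically normal as $B\to\infty$. Hence (3) approaches $\Psi(z_\alpha/r)$. This proves Theorem 1. ∎

Stationarity does not rule out the worst case. For a linear trend $\phi$, let the genes of a module be $N(0,I_m)$, and let distinct genes have cross-covariance $R/m$, where $R_{ll'}=\cos\{\omega(t_l-t_{l'})\}$. This is a valid covariance because $0\preceq R\preceq mI$. The same calculation gives limiting size $\Psi(z_\alpha/\rho)$, with $\rho=r\,\phi^{\mathsf T}R\phi/\operatorname{tr}(HR)$. Since $HRH=\omega^2(Ht)(Ht)^{\mathsf T}+O(\omega^4)$, we have $\rho\to r$ as $\omega\to0$.

### 3.4 The homogeneous test

Put $\sigma^2=\mathbf 1^{\mathsf T}C\mathbf 1$ and $\sigma_*^2=\mathbf 1^{\mathsf T}\Gamma\mathbf 1$. If $\sigma_*=0$, then $\hat p=1$. Otherwise the argument of Section 3.1 gives limiting size $P(\sigma|g|\ge\sigma_*z_{\alpha/2})$, and (2) gives $\sigma^2\le r\sigma_*^2$.

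Equality holds for the two genes
$$y_1^{\mathsf T}=\zeta\phi+e,\qquad y_2^{\mathsf T}=\zeta\phi-e,\qquad e\sim N(0,I-\phi\phi^{\mathsf T}),\tag{5}$$
with $e$ independent of $\zeta$ and any further genes constant. This proves Proposition 2. ∎

## 4 Valid tests

### 4.1 The power envelope

We next ask what any test can achieve if it has level $\alpha$ under every law in $H_G$ at the given sample size. Assume a common design with $m$ visits, and allow randomized tests. For a law $F$ on $\mathbb R^m$ with density $f$ relative to a permutation-invariant measure $\nu$, define
$$\kappa(F)=\int\max_\pi f(\pi y)\,d\nu(y)\in[1,m!].$$
This is $m!$ times the best probability of recovering the shuffle from one shuffled trajectory. Its logarithm is a maximal leakage in the sense of Issa et al. (2020).

**Theorem 7.** *(a) If the genes have marginal laws $F_1,\dots,F_p$, with any dependence, every test of level $\alpha$ under $H_G$ has power at most $\alpha\max_j\kappa(F_j)^n$.*

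*(b) If the genes are independent with common law $F$, the best attainable power tends to $\min\{1,\alpha\kappa(F)^n\}$ as $p\to\infty$.*

Infinitely many independent genes therefore supply only a factor $\kappa(F)$ of evidence per individual. For $F=N(\theta,I_m)$ we show that
$$\kappa(F)\le\exp\{\sqrt{m-1}\,\|H\theta\|\}.\tag{6}$$
So if all gene effects are $o(1/n)$, no valid test has limiting power above $\alpha$, however large the set.

When $\theta$ is strictly increasing, the test attaining (b) does not depend on $\theta$. It rejects with probability $\min(1,\alpha\prod_i m!\,\hat s_i)$, where $\hat s_i$ is the proportion of genes whose trajectory in individual $i$ is increasing. Ties are broken at random.

### 4.2 Exchangeability of a few genes at a time

If every pair of genes is jointly exchangeable, then $C=C^*$ and the limiting size (3) is $\alpha$. The ceiling on power nevertheless persists for tuples of any fixed size. For two visits and binary changes we can compute it.

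**Theorem 8.** *Let $m=2$, let $k$ be odd, and let $0<\delta<\sin\{\pi/(2k)\}$. Suppose the genes are independent, with $y_{ij}=(-x_{ij},x_{ij})$, where $x_{ij}=\pm1$ has mean $\delta$. Among tests that have level $\alpha$ whenever every $k$ genes are jointly exchangeable, the best power is at most*
$$\min\big[1,\ \alpha\{1+\sin(k\arcsin\delta)\}^n\big]$$
*for every $p$, and tends to this value as $p\to\infty$.*

For small $\delta$, the stronger assumption multiplies the usable effect by $k$.

**Practical considerations.** Multiplying each score $Y_i\Phi_i$ by an independent random sign preserves $C$. By Section 3.1, the resulting test has limiting size $\alpha$ under $H_G$ for each fixed nondegenerate gene set. The same holds for the asymptotic version of tcgsaseq with a consistent estimate of $C$. Sign-flipping of such statistics is well established; see Wang and Xu (2022). For a linear trend on a symmetric schedule it amounts to allowing only time reversal in the shuffle, so it also remains exact under $H_J$.

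## 5 Numerical study

The table evaluates Theorem 1 and Proposition 2. No simulation is involved.

| Visits $m$ | Worst size at $\alpha=0.05$ | Worst size at $\alpha=10^{-4}$ | Homogeneous test at $\alpha=0.05$ | Threshold on $\hat p$ for size 0.05 in (1) |
|---|---|---|---|---|
| 2 | 0.050 | 0.0001 | 0.050 | 0.05 |
| 3 | 0.205 | 0.031 | 0.166 | $5.0\times10^{-4}$ |
| 4 | 0.292 | 0.108 | 0.258 | $4.0\times10^{-7}$ |
| 5 | 0.340 | 0.176 | 0.327 | $2.4\times10^{-11}$ |

Much of the inflation appears in simple examples. With three visits, the two genes in (5) give $C=\mathbf 1\mathbf 1^{\mathsf T}$ and $\Gamma=I_2$, so the 5% test based on $Q$ has limiting size 0.083. With four visits and $K=1$, a single large module in (4) gives 0.163.

To illustrate the ceiling on power, take six individuals, three visits and independent genes with means $(-0.1,0,0.1)$ and unit-variance independent Gaussian errors. By Section S.4, the permutation test for a linear trend has power tending to one as $p$ grows. By (6), no test of level 0.05 under $H_G$ has power above $0.05e^{1.2}<0.17$.

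## 6 Discussion

Gene-wise exchangeability fixes the mean of the permutation distribution of $Q$ but leaves its spread uncertain by a factor $m-1$. Theorem 1 shows that no shape of the spectrum does more harm than that factor does in the normal limit. A small permutation p-value remains valid evidence against $H_J$. Reading it as evidence that some individual gene changes requires a correction or an assumption on lagged co-expression. These are worst-case statements, and they do not imply that any published finding is a false positive.

The constant 0.05 is not optimized, but some restriction on $\alpha$ is needed. Take $K=1$ and $m\ge3$, and let a single module share the untested contrast $\phi_2$ instead of $\phi_1$. Then $W_a/b\to0$ while $W_{a^*}/b\to(\chi_1^2-1)/r$. The size tends to one whenever $\alpha>P(\chi_1^2>1)\approx0.317$.

We have not treated estimated precision weights, or unequal weighting of several time functions. The envelope in Theorem 7(b) is attained for a specified single-gene law. Its exact counterpart for genes moving in unknown directions remains open.

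## Supplementary Material

### S.1 Proof of Lemma 5

Bakirov (1995) and Roosta-Khorasani and Székely (2015) order the tails of these sums by majorization beyond twice the mean. That does not cover a fixed level when there are many weights. We use the Laplace transform identities of that literature (see also Bock et al., 1987), and locate the relevant modes through Lemma 4.

Quantiles are continuous in the weights. After padding and adding a small constant to all entries, we may assume there are at least six weights, all positive. Put $c(a)=u_a(z_\alpha)$. By Schur's criterion (Marshall et al., 2011, Section 3.A), this symmetric function preserves $\prec_w$ provided that
$$\partial_1c\ge\partial_2c\ge0\qquad\text{whenever }a_1\ge a_2.$$

Let $S=\sum a_lg_l^2$, with density $f$ and upper $\alpha$ quantile $t=c+\sum a_l$. Let $E_1,E_2$ be independent $\chi^2_2$ variables, independent of $S$. Write $f_l$ for the density of $S+a_lE_l$, and $f_{12}$ for that of $S_{12}=S+a_1E_1+a_2E_2$. The Laplace transform of $f$ is $\prod_l(1+2a_ls)^{-1/2}$, and adding $a_lE_l$ divides it by $1+2a_ls$. Comparing transforms gives
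$$\partial_lP(S\le x)=-f_l(x),\qquad f_l-f=-2a_lf_l',\qquad f_1-f_2=-2(a_1-a_2)f_{12}'.$$
Implicit differentiation then yields
$$\partial_2c=-\frac{2a_2f_2'(t)}{f(t)},\qquad \partial_1c-\partial_2c=-\frac{2(a_1-a_2)f_{12}'(t)}{f(t)}.$$
Since $S+a_2E_2\le S_{12}$, Lemma 4 shows that both expressions are nonnegative if $P(S_{12}>t)\le1/2$.

Size-biasing a $\chi^2_1$ variable gives a $\chi_3^2$ variable, so
$$P(S_{12}>t)=E(g_1^2g_2^2\,1\{S>t\}).$$
We claim that, for every real $s$, the event $A=\{a_1g_1^2+a_2g_2^2>s\}$ satisfies
$$E(g_1^2g_2^21_A)\le5e^{-4}+8P(A).\tag{7}$$
Applying this conditionally on $g_3,g_4,\dots$ gives $P(S_{12}>t)\le5e^{-4}+8\alpha<1/2$, as required.

It remains to prove (7), which is trivial for $s\le0$. In polar coordinates, write
$$g_1^2=V(1+\cos\omega),\qquad g_2^2=V(1-\cos\omega),$$
with $V$ standard exponential and $\omega$ independent and uniform on $[0,\pi]$. Then $g_1^2g_2^2=V^2\sin^2\omega$ and $A=\{V>v(\omega)\}$, where
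$$v(\omega)=\frac{v_0}{1+\eta\cos\omega},\qquad v_0=\frac{s}{a_1+a_2},\qquad \eta=\frac{a_1-a_2}{a_1+a_2}.$$
For every $v\ge0$,
$$E(\tfrac12V^2\,1\{V>v\})\le8e^{-v}+E(\tfrac12V^2-8)_+=8e^{-v}+5e^{-4}.$$
Put $\ell(x)=\tfrac12\{e^{-v_0/(1+x)}+e^{-v_0/(1-x)}\}$ for $0\le x<1$. By the symmetry $\omega\mapsto\pi-\omega$,
$$E(g_1^2g_2^21_A)\le5e^{-4}+8E\{2\sin^2\omega\ \ell(\eta|\cos\omega|)\},\qquad P(A)=E\,\ell(\eta|\cos\omega|).$$

Suppose $v_0\ge2$. The inequality $\ell'(x)\ge0$ is equivalent to $v_0x/(1-x^2)\ge2\operatorname{artanh}x$, which holds because $\operatorname{artanh}x\le x/(1-x^2)$. So $\ell$ is increasing. The factor $2\sin^2\omega$ has mean one and decreases in $|\cos\omega|$. Chebyshev's association inequality now gives (7).

Suppose $v_0<2$. Then $P(A)$ is at least its value at $v_0=2$, which is at least $\ell(0)=e^{-2}>1/8$ by the monotonicity just proved. The right side of (7) exceeds one, while the left side is at most one. ∎

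### S.2 Proof of Lemma 6

This combines two standard facts from matrix analysis. Let $X$ be the cyclic shift on $\mathbb C^K$ and $Z=\operatorname{diag}(e^{2\pi ik/K})$. Let $U$ range over the $K^2$ unitaries $X^sZ^t$, $0\le s,t<K$. Summing over $t$ removes the off-diagonal entries of a matrix $M$, and summing over $s$ equalizes the diagonal. Hence $\sum_UUMU^*=K\operatorname{tr}(M)I_K$, and
$$I_K\otimes D=\sum_UM_U,\qquad M_U=K^{-1}(U\otimes I)C(U\otimes I)^*.$$
Each $M_U$ has eigenvalues $a/K$.

Let $L$ be the block row formed by the matrices $M_U^{1/2}$. Then $LL^*=I_K\otimes D$. The matrix $L^*L$ has the same nonzero eigenvalues and has diagonal blocks $M_U$. Diagonalize these blocks by a block-diagonal unitary. Schur's theorem, that the diagonal of a Hermitian matrix is majorized by its eigenvalues, completes the proof. ∎

### S.3 Proofs of Theorem 7 and inequality (6)

Part (a) is a contamination argument in the tradition of Bahadur and Savage (1956). Let $P$ be the law of $Y_i$, and put $\kappa=\max_j\kappa(F_j)$. If $\kappa=1$, then $P$ satisfies $H_G$ and there is nothing to prove.

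Otherwise let $G_j$ be the exchangeable law with density $\max_\pi f_j(\pi y)/\kappa(F_j)$. Since $\kappa G_j\ge F_j$, the measure $R_j=(\kappa G_j-F_j)/(\kappa-1)$ is a probability law. The mixture
$$P_0=\kappa^{-1}P+(1-\kappa^{-1})\,R_1\otimes\dots\otimes R_p\tag{8}$$
has marginals $G_j$, so it satisfies $H_G$. It has finite variance if $P$ does. As $P^{\otimes n}\le\kappa^nP_0^{\otimes n}$, part (a) follows.

For (b), let $N(y)$ be the number of permutations maximizing $f(\pi y)$, and set
$$e(y)=\frac{m!}{N(y)}\,1\Big\{f(y)=\max_\pi f(\pi y)\Big\}.$$
The average of $e(\pi y)$ over $\pi$ is one. So $e$ has mean one under every exchangeable law. Averaging the integrand $ef$ over permutations shows that its mean under $F$ is $\kappa(F)$.

Following the usual rules for combining e-values (Vovk and Wang, 2021), put
$$\mathcal E=\prod_{i=1}^n\Big\{p^{-1}\sum_{j=1}^p e(y_{ij})\Big\}.$$
Under $H_G$ we have $E\mathcal E=1$, so rejecting with probability $\min(1,\alpha\mathcal E)$ has level $\alpha$. Under the alternative, $\mathcal E\to\kappa(F)^n$ by the law of large numbers. Bounded convergence and part (a) give (b). For an increasing Gaussian mean, the rearrangement inequality gives $e(y)=m!\,1\{y_1<\dots<y_m\}$ whenever there are no ties.

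For (6), a common shift lets us assume $\theta=H\theta$. Take $\nu=N(0,I_m)$ and $G\sim\nu$. Then
$$\kappa(F)\le E\exp(\|\theta\|\,\|HG\|-\|\theta\|^2/2).$$
The Gaussian concentration inequality $Ee^{\lambda\psi(G)}\le e^{\lambda E\psi(G)+\lambda^2/2}$ for 1-Lipschitz $\psi$, together with $E\|HG\|\le\sqrt r$, gives (6). ∎

### S.4 Proof of Theorem 3

Let $P$ make the genes independent $N(\theta,I_m)$, with $\theta=\delta\phi_1$ and $\delta>0$. For each fixed tuple of permutations, as $p\to\infty$,
$$Q^*/p\ \to\ K+n^{-1}\Big\|\Phi^{\mathsf T}\sum_i\Pi_i^{\mathsf T}\theta\Big\|^2\le K+n\delta^2\quad\text{almost surely}.$$
The identity tuple attains equality, and equality forces all the vectors $\Pi_i^{\mathsf T}\theta$ to coincide. A nonconstant vector has at least $m$ distinct rearrangements, so such tuples form a fraction at most $m^{1-n}$ of the total. There are finitely many tuples, and hence $P(\hat p\le m^{1-n})\to1$.

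Under the null law (8), the same event has probability at least $e^{-n\delta\sqrt r}\{1-o(1)\}$, by (6). Letting $\delta\to0$ completes the proof. ∎

### S.5 Proof of Theorem 8

We use polynomial duality, as is customary for limited independence (Benjamini et al., 2012). Let $T(x)=\sin(k\arcsin x)$, an odd polynomial of degree $k$ bounded by one on $[-1,1]$. At the points
$$w_l=\sin\frac{(2l-1)\pi}{2k},\qquad l=1,\dots,\frac{k+1}2,$$
it takes the values $(-1)^{l-1}$. Lagrange interpolation gives, for every odd polynomial $q$ of degree at most $k$,
$$q(\delta)=\sum_lc_lq(w_l),\qquad c_l=\frac\delta{w_l}\prod_{l'\ne l}\frac{\delta^2-w_{l'}^2}{w_l^2-w_{l'}^2}.$$
Since $\delta<w_1$, the sign of $c_l$ is $(-1)^{l-1}$. Taking $q=T$ gives $\sum_l|c_l|=T(\delta)$.

Let $\vartheta$ equal $\delta$ with probability $1/\{1+T(\delta)\}$, and $(-1)^lw_l$ with probability $|c_l|/\{1+T(\delta)\}$. Its odd moments up to order $k$ vanish. Draw $\vartheta$ independently for each individual and, given $\vartheta$, draw the $x_{ij}$ independently with mean $\vartheta$. Every product of an odd number, at most $k$, of distinct $x_{ij}$ then has mean zero. So any $k$ of these signs are jointly symmetric, and the null holds. This law dominates the alternative divided by $1+T(\delta)$, which gives the upper bound as in Section S.3.

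Conversely, for arbitrary data let $\bar x_i$ be the average over genes of $\operatorname{sign}(y_{ij2}-y_{ij1})$. Each monomial of $T(\bar x_i)$ involves at most $k$ genes and changes sign when the visits are swapped. Thus $\mathcal E=\prod_i\{1+T(\bar x_i)\}$ is nonnegative and has mean one under the null. Under the alternative it tends to $\{1+T(\delta)\}^n$. Rejecting with probability $\min(1,\alpha\mathcal E)$ attains the bound in the limit. ∎
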